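\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\Mel}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{IT formulae with variable loss: \\ converse theorems and gamma noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask which channels satisfy an identity of I-MMSE type, for all finitely
supported inputs, when the estimation problem may change with the channel
quality parameter $r$. On a finite input alphabet, mutual information is an
integrated minimum mean square error, for an estimand depending on $r$, the
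input and the output, if and only if the channel is equivalent to a Gaussian
channel with randomized feedback. On an open interval of inputs, we determine
all channels and all $r$-dependent Bregman losses (integrable in $r$) which
satisfy an identity. The answer is governed by operator concavity. We then
allow any loss which depends on $r$ but not on the output. The quadratic gamma
channel of Arras and Swan has no such identity. Neither has any non-Gaussian
additive noise with a positive density whose derivative is integrable and
whose logarithm grows subexponentially. The growth condition is sharp, because
log-gamma noise does have one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ be a random variable, let $Y_r$ be the output of a channel with input
$X$ and quality parameter $r\in[0,R]$, and let $I(X;Y_r)$ be their
\emph{mutual information}. For $Y_r=\sqrt r X+N$, with $N$ an independent
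standard Gaussian, Guo, Shamai and Verd\'u \cite{GSV05} proved the \emph{GSV
identity}
\begin{equation}\label{eq:gsv}
  \frac{d}{dr}I(X;Y_r)=\frac12E\big[(X-E[X\,|\,Y_r])^2\big].
\end{equation}
In \cite{GSV05b} they asked how general such a relation between information
and estimation can be. Formulae for the derivative exist in great generality
\cite{GSV05b,PV07}, but they do not express it as the optimal value of an
estimation problem.

Many identities which do so have since been found. For Poisson channels
\cite{GSV08,AW}, L\'evy channels \cite{JVW} and Poissonized discrete channels
\cite{GW}, one fixed loss serves for all $r$, and the output has conditionally
independent increments. In other identities the estimation problem varies. It
depends on $r$ for the Poisson channel with dark current \cite{GSV08}. It also
depends on the output for binomial and negative binomial models \cite{Guo},
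for Fokker--Planck channels \cite{WJL}, and for the quadratic gamma channel
\begin{equation}\label{eq:AS}
  Y_r=\gamma(\alpha-1/2,\lambda)+\Big(\sqrt{rX}+\frac{N}{\sqrt{2\lambda}}\Big)^2
\end{equation}
of Arras and Swan \cite{AS}, in which $\gamma(\alpha-1/2,\lambda)$ is an
independent gamma variable, $\alpha\ge1/2$ and $\lambda>0$.

These works start from a channel and construct an identity. In this paper we
start from an identity with variable loss and ask what the channel can be. We
assume neither independent increments nor degradedness. Some restriction on
the loss is needed, since a loss which depends freely on the output can undo
the Bayes update. We study two forms. The \emph{mean square form} keeps the
squared error and lets the estimand be any function of $r$, the input and the
output:
\begin{equation}\label{eq:MS}
  I(X;Y_r)=\frac12\int_0^rE\big\|\xi_\rho(X,Y_\rho)
  -E[\xi_\rho(X,Y_\rho)\,|\,Y_\rho]\big\|^2d\rho .
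\end{equation}
The \emph{Bayes risk form} allows any loss, on any set of actions, which
depends on $r$ but not on the output:
\begin{equation}\label{eq:BR}
  I(X;Y_r)=\int_0^rE\Big[\inf_aE[\ell_\rho(X,a)\,|\,Y_\rho]\Big]d\rho .
\end{equation}
Throughout, an identity is required to hold for all $r\in[0,R]$ and all
finitely supported inputs, with $\xi$ and $\ell$ independent of the law of
$X$.

We prove three converse theorems. First, on a finite input alphabet,
\eqref{eq:MS} holds for some $\xi$ exactly when the family is equivalent to a
white Gaussian noise channel with randomized feedback. Thus every mean square
identity, including that of \cite{AS}, is an instance of the formula of Duncan
\cite{Du} and Kadota, Zakai and Ziv \cite{KZZ}. Second, on an open interval of
inputs, we solve \eqref{eq:BR} for Bregman losses which are integrable in $r$.
Both the channel and the loss are unknown here, and the key is Loewner's
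theorem on operator monotone functions. Third, for arbitrary losses and
channels with positive densities, \eqref{eq:BR} forbids complex zeros of the
Hellinger transform. This rules out \eqref{eq:AS}. It also rules out
$Y_r=\sqrt rX+Z$ for every non-Gaussian noise with a positive density $f$ such
that $f'$ is integrable and $\log f$ grows subexponentially.

The gamma distribution marks the boundary of these results in two ways. For
regular scalar channels, the only non-constant weight that can multiply the
squared error is the linear weight of the gamma Fisher information. And
log-gamma noise, which just fails our growth condition, does satisfy
\eqref{eq:BR}. We do not classify all solutions of \eqref{eq:BR}, but we show
that they need not be infinitely divisible.

\subsection{Outline of the paper}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:ms} treats the mean
square form (Theorem \ref{th:ms}) and weighted identities (Proposition
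\ref{prop:weights}). In Section \ref{sec:br} we compute the Hellinger
transform of a channel from its loss (Theorem \ref{th:transform}). We use this
in Section \ref{sec:bregman} for Bregman losses (Theorem \ref{th:bregman}) and
in Section \ref{sec:noise} for additive noise (Theorem \ref{th:additive}) and
the quadratic gamma channel. The last section also contains the two positive
results just mentioned.

\section{Channels, losses and Hellinger transforms}
\label{sec:prelim}

A channel $W$ is a family $(P_x)_{x\in\mathcal X}$ of laws on a standard Borel
space. Families $(W_r)_{0\le r\le R}$, with $0<R<\infty$, are measurable in
$r$. Fix distinct inputs $x_1,\dots,x_k$ and let $p=(p_1,\dots,p_k)$ be their
densities with respect to a dominating measure, which we omit from integrals.
For $u,v\in\R_+^k$ we write $|u|=\sum_ju_j$ and $uv=(u_jv_j)_j$. Functions of
the input law are extended to $\R_+^k$ by homogeneity of degree one. For such
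a function $F$, put
\[
  TF(u)=\int F(up(y)).
\]
If $X$ has law $u$, this is the expected value of $F$ at the posterior law.
The operator $T$ preserves concavity, and $TF\le F$ for concave $F$. With
$H(u)=\sum_ju_j\log(|u|/u_j)$ we have $I(X;Y)=H(u)-TH(u)$, which is concave in
$u$.

Let $q=p/|p|$ be the posterior for the uniform input $e=(1/k,\dots,1/k)$, and
let $\mu$ be its law under this input. Then $\mu$ has mean $e$ and
$TF(u)=k\int F(uq)\,d\mu$. Two channels are \emph{equivalent} if they have the
same $\mu$ on every finite set of inputs. By \cite{Bl}, this means that on
each such set either channel is a degradation of the other.

For $k\ge2$ the \emph{Hellinger transform} is
\[
  \Hel(s)=\int\prod_jp_j^{s_j},\qquad
  s\in\mathcal S=\Big\{s\in\mathbb C^k:\ \sum_js_j=1,\ \re s_j>0\Big\}.
\]
It satisfies $|\Hel(s)|\le\Hel(\re s)\le1$ and is multiplicative for
conditionally independent observations. The transforms of all finite sets of
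inputs determine the channel up to equivalence \cite{LC}. We call $W$
\emph{overlapping} if $\int\min_jp_j>0$ for every finite set of inputs, that
is, if $\Hel>0$ at real points. Channels with positive densities are
overlapping.

A loss $\ell_r(x,a)\in[0,\infty]$ enters \eqref{eq:BR} only through its
\emph{envelope} $U_r(u)=\inf_a\sum_ju_j\ell_r(x_j,a)$, where $0\cdot\infty=0$.
We assume that $U_r(u)$ is finite and jointly measurable in $(r,u)$. It is
nonnegative and concave in $u$, and \eqref{eq:BR} reads
\begin{equation}\label{eq:op}
  H-T_rH=\int_0^rT_\rho U_\rho\,d\rho .
\end{equation}
Conversely, every finite nonnegative concave function $U$ of finitely
supported laws is an envelope, as in \cite{Sa}. Take these laws as actions.
Let $\ell(\cdot,\pi)$ be the coefficients of a linear function which supports
$U$ at $\pi$ among laws carried by the support of $\pi$, and set
$\ell(\cdot,\pi)=\infty$ outside this support.

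\section{Mutual information and mean square estimation}
\label{sec:ms}

\begin{defi}[Gaussian feedback channel]
Let $\mathsf Y$ be a Brownian motion in $\R^d$ on a filtered space
$(\Omega,(\mathcal F_t)_{t\le R},P)$. Let $g^1,\dots,g^k$ be progressively
measurable and let $L^1,\dots,L^k$ be nonnegative martingales such that
\[
  L^j_t=1+\int_0^tL^j_\rho\,g^j_\rho\cdot d\mathsf Y_\rho,\qquad
  E\int_0^RL^j_t\|g^j_t\|^2dt<\infty .
\]
The associated Gaussian feedback channel sends the input $x_j$, at parameter
$r$, to the restriction of $P_j=L^j_RP$ to $\mathcal F_r$.
\end{defi}

By Girsanov's theorem, $d\mathsf Y_t=g^j_t\,dt+dB_t$ under $P_j$, with $B$ a
Brownian motion. The signal $g_t^j$ has finite energy and may depend on all
that the receiver knows at time $t$. The filtration may be larger than that of
$\mathsf Y$, which allows randomization, but the likelihood is updated only
through $d\mathsf Y$.

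\begin{theo}[Mean square identities]\label{th:ms}
Let $\mathcal X=\{x_1,\dots,x_k\}$. A family $(W_r)$ satisfies \eqref{eq:MS}
for some measurable $\xi_r(x,y)$ with values in a Euclidean space if and only
if there is a Gaussian feedback channel which is equivalent to $W_r$ at every
$r\in[0,R]$. In particular, \eqref{eq:MS} implies that $W_\rho$ is a
degradation of $W_r$ whenever $\rho\le r$.
\end{theo}

\begin{rem}
The identity of \cite[Proposition 10]{AS} for the channel \eqref{eq:AS} is
\eqref{eq:MS} with
$\xi_r(x,y)=\sqrt{2\lambda x}\,E[\mathcal V_r\,|\,X=x,Y_r=y]$, where
$\mathcal V_r=(\sqrt{rX}+N/\sqrt{2\lambda})/\sqrt{Y_r}$. By contrast, erasure
channels have no identity \eqref{eq:MS}. Their posterior is either $e$ or a
vertex of the simplex, whereas the posterior of a feedback channel has
continuous paths.
\end{rem}

\begin{proof}
Assume \eqref{eq:MS}. Write $\xi_j=\xi_r(x_j,Y_r)$ and
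$\bar\xi=\sum_jq_j\xi_j$. As in the Markovian projection of \cite{Gy}, define,
under the uniform input, a jointly measurable matrix
\begin{equation}\label{eq:A}
  A_r(q)_{ij}=E\big[q_iq_j(\xi_i-\bar\xi)\cdot(\xi_j-\bar\xi)\,\big|\,q\big].
\end{equation}
It is positive semidefinite, it annihilates $\mathbf1=(1,\dots,1)$, and
$A_{jj}=0$ when $q_j=0$. We put $0/0=0$. The uniform input in \eqref{eq:MS}
shows that \eqref{eq:A} is well defined for almost every $r$, with
\begin{equation}\label{eq:energy}
  \int_0^R\!\!\int\operatorname{tr}A\,d\mu_\rho\,d\rho\le
  \int_0^R\!\!\int\sum_j\frac{A_{jj}}{q_j}\,d\mu_\rho\,d\rho\le2\log k .
\end{equation}
For a general input, \eqref{eq:MS} becomes
\begin{equation}\label{eq:proj}
  H(ue)-\int H(uq)\,d\mu_r=\frac12\int_0^r\!\!\int
  \Big(\sum_ju_j\frac{A_{jj}}{q_j}-\frac{u\cdot Au}{u\cdot q}\Big)d\mu_\rho\,d\rho .
\end{equation}

We show that $\mu_r$ solves a Fokker--Planck equation. For $F$ of class $C^2$
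near the simplex, let
\[
  \mathcal L_r(F)=\int F\,d\mu_r-F(e)
  -\frac12\int_0^r\!\!\int\operatorname{tr}(A_\rho\nabla^2F)\,d\mu_\rho\,d\rho .
\]
This functional is continuous for the $C^2$ norm. Since $A\mathbf1=0$, it
depends only on the restriction of $F$ to the hyperplane $\sum_j q_j=1$. For
$u$ with positive coordinates put $G_u(q)=(u\cdot q)\log(u\cdot q)$. Then
$\operatorname{tr}(A\nabla^2G_u)=u\cdot Au/(u\cdot q)$ and
\[
  H(uq)=G_u(q)-\sum_ju_jq_j\log q_j-\sum_jq_ju_j\log u_j .
\]
The last sum cancels in \eqref{eq:proj}, because $\mu_r$ has mean $e$. Hence
\eqref{eq:proj} implies that $\mathcal L_r(G_u)$ is a \emph{linear} function
of $u$. For $u=\mathbf1+\epsilon v$ and small $\epsilon$ we have, on the
hyperplane and with convergence in $C^2$ near the simplex,
\[
  G_u(q)=\epsilon\,v\cdot q+\sum_{n\ge2}\frac{(-\epsilon)^n}{n(n-1)}(v\cdot q)^n .
\]
Therefore $\mathcal L_r((v\cdot q)^n)=0$ for $n\ge2$, and this is clear for
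$n=0,1$. Powers of linear forms span the polynomials, so $\mathcal L_r=0$.

We now use the superposition principle \cite[Theorem 2.5]{Tr}: a weakly
continuous curve of probability measures which solves a Fokker--Planck
equation, with coefficients integrable against $d\mu_\rho\,d\rho$, is the
curve of marginals of a solution of the martingale problem. Weak continuity
follows from $\mathcal L_r=0$, and integrability from \eqref{eq:energy}. We
obtain a continuous martingale $Q$ in the simplex with $Q_0=e$, $Q_r\sim\mu_r$
and $d\langle Q\rangle_t=A_t(Q_t)\,dt$. On an extension of the probability
space, $dQ_t=A_t^{1/2}(Q_t)\,d\mathsf Y_t$ for a Brownian motion $\mathsf Y$.
Put $L^j=kQ^j$ and let $g_t^j$ be the $j$-th row of $A_t^{1/2}(Q_t)$ divided
by $Q_t^j$. This row has squared norm $A_{jj}$, so it vanishes when $Q^j_t=0$,
and \eqref{eq:energy} gives finite energy. In this feedback channel the
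uniform input produces the law $P$ and the posterior $Q_r$. It is thus
equivalent to $W_r$.

Conversely, in a feedback channel
$\log L^j_r=\int_0^rg^j\cdot dB+\frac12\int_0^r\|g^j\|^2dt$ under $P_j$, so
$E[L^j_r\log L^j_r]=\frac12E\int_0^rL^j\|g^j\|^2dt$. The same holds for the
mixture $\sum_ju_jL^j$. Subtracting gives the formula of \cite{Du,KZZ}, which
is \eqref{eq:MS} with $\xi_j=g^j_r$. Projecting as in \eqref{eq:A} yields
\eqref{eq:proj}, which involves the channel only through $(\mu_r)$. For an
equivalent family $(W_r)$, let $\xi_r(x_j,y)$ be the $j$-th row of
$A_r^{1/2}(q)$ divided by $q_j$, at $q=q_r(y)$. Then $\bar\xi=0$, the matrix
\eqref{eq:A} is again $A$, and \eqref{eq:MS} holds.
\end{proof}

\subsection{Gaussian and gamma weights}

The closest relatives of \eqref{eq:gsv} estimate a function of the input alone
and weight the error by a function of the output:
\begin{equation}\label{eq:weighted}
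  \xi_r(x,y)=\sqrt{w_r(y)}\;\theta_r(x)\in\R .
\end{equation}
Call a family on $\{x_1,\dots,x_k\}$ \emph{regular scalar} if its output
ranges over an open interval, its densities are positive and $C^2$ in $(r,y)$
for $0<r<R$, and $(r,y)\mapsto(r,\Lambda_r(y))$ is an embedding, where
$\Lambda_r=(\log(p_j/p_1))_{j\ge2}$. The last condition says that the
likelihood ratios identify the output.

\begin{prop}\label{prop:weights}
Suppose that a regular scalar family satisfies \eqref{eq:MS} with
\eqref{eq:weighted}, where, for $0<r<R$, $w$ is positive and continuous,
$\theta$ is $C^2$ in $r$, and $\theta_r$ takes at least three values. Then for
$0<r<R$ the channel is an exponential family and the weight is affine in its
natural statistic:
\[
  p_r(y|x)=h_r(y)\,e^{\theta_r(x)S_r(y)-K_r(x)},\qquad w_r=a_r+b_rS_r .
\]
\end{prop}

Up to a shift of $S_r$, the weight is thus either constant, as in
\eqref{eq:gsv}, or linear, as in the gamma Fisher information of \cite{AS}.
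The proof is a tangency argument of the kind used for term structure models
\cite{FT}.

\begin{proof}
We may assume $\theta_r(x_1)=0$. Regard $\theta$ and $\theta^2$ as vectors
indexed by $j\ge2$; they are linearly independent. Apply $\mathcal L_r=0$ to
$F(q)=q_1\varphi((\log(q_j/q_1))_{j\ge2})$. The Hessian of $F$ annihilates
$q$, so $\bar\xi$ may be dropped from \eqref{eq:A}. Letting $\varphi$ depend
on $r$ as usual, we get
\[
  \iint\Big[\partial_r\varphi+\frac w2\big((\theta\cdot\nabla)^2\varphi
  -\theta^2\cdot\nabla\varphi\big)\Big](r,\Lambda_r(y))\;p_r(y|x_1)\,dy\,dr=0
\]
for all $\varphi\in C_c^2((0,R)\times\R^{k-1})$. Near a point of the surface
$\{(r,\Lambda_r(y))\}$, let $\eta$ be any $C^2$ function which vanishes on the
surface, and let $\chi\ge0$ be a cutoff. The choice $\varphi=\chi\eta^2$ gives
$\theta\cdot\nabla\eta=0$ on the surface. So $\partial_y\Lambda_r$ is parallel
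to $\theta_r$, and $\Lambda_r=\theta_rS_r-K_r$, with $S_r$ scalar and
$K_r=-\Lambda_r(y_0)$ for a fixed $y_0$. The surface is ruled in the direction
$\theta$, so $(\theta\cdot\nabla)^2(\chi\eta)$ vanishes on it. The choice
$\varphi=\chi\eta$ then shows that $(1,-w\theta^2/2)$ is tangent to the
surface, that is,
\[
  \dot\theta_rS_r-\dot K_r+\tfrac12w_r\theta_r^2\in\R\theta_r ,
\]
where dots denote derivatives in $r$. Apply a linear form which vanishes at
$\theta_r$ but not at $\theta_r^2$.
\end{proof}

The linear weight does occur, for multiplicative gamma noise.

\begin{lem}\label{lem:gamma}
Let $Y_r=G/\theta_r(X)$, where $X$ is finitely supported,
$G\sim\gamma(\alpha,1)$ is independent of $X$, $\alpha>0$, and $\theta_r(x)>0$
is $C^1$ in $r>0$. Then
\begin{equation}\label{eq:cov}
  \frac{d}{dr}I(X;Y_r)=E\Big[Y_r\operatorname{Cov}\Big(
  \frac{\dot\theta_r(X)}{\theta_r(X)},\theta_r(X)\,\Big|\,Y_r\Big)\Big].
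\end{equation}
In particular, for $X>0$ and $Y_r=(1+rX)G$, the derivative equals
$r^{-1}E[Y_r\operatorname{Var}((1+rX)^{-1}\,|\,Y_r)]$.
\end{lem}

\begin{proof}
We have $\partial_r\log p_r(y|x)=-(\dot\theta/\theta)(\theta y-\alpha)$. The
derivative of $I$ is the expectation of this quantity times
$F(y)=\log(p_r(y|x)/p_r(y))$, where $p_r(y)$ is the output density.
Conditionally on $X$, apply the gamma Stein identity
$E[(\theta Y-\alpha)F(Y)]=E[YF'(Y)]$, see \cite{AS}. Since
$F'(y)=E[\theta\,|\,Y=y]-\theta$, this gives \eqref{eq:cov}. In the special
case, $\dot\theta/\theta=(\theta-1)/r$.
\end{proof}

\section{Mutual information and Bayes risk}
\label{sec:br}

The operator $T$ is a multiplicative convolution, so we solve \eqref{eq:op} by
a Mellin transform. Fix $k\ge2$ inputs. For a homogeneous function $F$ which
vanishes on the faces $\{u_j=0\}$, and $s\in\mathcal S$, put
\[
  \Mel F(s)=\int_{\R_+^{k-1}}F(1,u_2,\dots,u_k)\prod_{j\ge2}u_j^{-s_j-1}du_j .
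\]
The dilation $u\mapsto uz$, with all $z_j>0$, multiplies $\Mel F$ by
$\prod_jz_j^{s_j}$. Hence
\begin{equation}\label{eq:conv}
  \Mel(TF)=\Hel\cdot\Mel F .
\end{equation}
The integral converges absolutely if
$|F(u)|\le Cu_j(1+\log(|u|/u_j))$ for all $j$. Indeed, with $\sigma=\re s$,
\[
  \frac{\min_ju_j}{\prod_ju_j^{\sigma_j}}\le
  \Big(\frac{\min_ju_j}{\max_ju_j}\Big)^{\min_j\sigma_j}.
\]

Envelopes need not satisfy such a bound, so we first take differences. Let
\[
  \Delta_jF(u)=2F(u)-F(u|_{u_j\to0})-F(u|_{u_j\to2u_j}),\qquad
  \Delta=\Delta_1\cdots\Delta_k .
\]
These operators commute with $T$, and $\Delta_jF\ge0$ for concave $F$. As
$|u|\log|u|$ is convex, $\Delta_jH\le(2\log2)u_j$. From
$H(u)=\int_0^\infty\big(\sum_j(1-e^{-tu_j})-1+e^{-t|u|}\big)t^{-2}dt$ we get
\begin{equation}\label{eq:DH}
  \Delta H(u)=(-1)^k\int_0^\infty\prod_j(1-e^{-tu_j})^2\frac{dt}{t^2},\qquad
  \Mel\Delta H(s)=\prod_j(2-2^{s_j})\Gamma(-s_j).
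\end{equation}
The last product has no zero in $\mathcal S$. We define the \emph{symbol} of
an envelope $U$ as $\psi[U]=\Mel\Delta U/\Mel\Delta H$.

\begin{theo}[The loss determines the channel]\label{th:transform}
Assume either
\begin{itemize}
\item[(a)] that every $W_r$ is overlapping, or
\item[(b)] that on each finite set of inputs $U_r$ vanishes at the vertices
  and is Lipschitz on $\R^k_+$, with a constant which is integrable in $r$.
\end{itemize}
If \eqref{eq:BR} holds, then for every finite set of at least two inputs
\begin{equation}\label{eq:exp}
  \Hel_r(s)=\exp\Big(-\int_0^r\psi[U_\rho](s)\,d\rho\Big),\qquad
  s\in\mathcal S,\ r\le R,
\end{equation}
with absolutely convergent integrals. In particular $\Hel_r$ has no zero in
$\mathcal S$. Under (b), \eqref{eq:exp} conversely implies \eqref{eq:BR}.
\end{theo}

\begin{proof}
Put
\[
  N_\rho(u)=2^{k-1}\min_j\sum_{c\in\{0,1,2\}^k,\ c_j=1}(\Delta_jU_\rho)(cu).
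\]
Expanding the other $k-1$ differences shows that $|\Delta U_\rho|\le N_\rho$.
By \eqref{eq:op} and the concavity of $T_rH$,
\[
  \int_0^rT_\rho\Delta_jU_\rho\,d\rho=\Delta_jH-\Delta_jT_rH\le(2\log2)u_j .
\]
Hence $\int_0^RT_\rho N_\rho\,d\rho\le C\min_ju_j$. By \eqref{eq:conv} and
Tonelli's theorem,
\begin{equation}\label{eq:apriori}
  \int_0^R\Hel_\rho(\sigma)\,\Mel N_\rho(\sigma)\,d\rho<\infty
\end{equation}
for real $\sigma\in\mathcal S$. We may therefore apply $\Mel\Delta$ to
\eqref{eq:op} and divide by $\Mel\Delta H$. This gives
\begin{equation}\label{eq:ode}
  1-\Hel_r(s)=\int_0^r\Hel_\rho(s)\,\psi[U_\rho](s)\,d\rho ,
\end{equation}
the integrand being $0$ when $\Hel_\rho\equiv0$. In particular $\Hel_r(s)$ is
continuous in $r$. Under (a), $\Hel_\rho(\sigma)$ is then bounded below on
$[0,R]$, so $\psi[U_\rho](s)$ is integrable by \eqref{eq:apriori}. Under (b)
it is integrable because $|\Delta U_\rho|\le C_\rho\min_ju_j$ with $C_\rho$
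integrable. Solving \eqref{eq:ode} gives \eqref{eq:exp}.

For the converse, let $D=H-T_rH-\int_0^rT_\rho U_\rho\,d\rho$. It is zero for
$k=1$, so by induction we may assume that it vanishes on the faces. The
function $H(u)-H(u|_{u_j\to0})$ is the entropy of the pair $(u_j,|u|-u_j)$. It
is nonnegative, concave and at most $u_j(1+\log(|u|/u_j))$, and $T_r$
decreases it. Together with (b), this gives $|D|\le Cu_j(1+\log(|u|/u_j))$ for
every $j$. Now \eqref{eq:exp} implies \eqref{eq:ode}, which says that
\[
  0=\Mel\Delta D=\prod_j(2-2^{s_j})\,\Mel D .
\]
Since $D$ is continuous on the open orthant, Fourier uniqueness gives $D=0$.
\end{proof}

\section{Conditional mean estimation and operator concavity}
\label{sec:bregman}

Let the input alphabet be an open interval $J$. Let $\phi_r$ be convex
functions on $J$, jointly measurable and such that
$\int_0^R|\phi_\rho(m)|\,d\rho<\infty$ for every $m\in J$. The Bregman loss
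$\phi_r(x)-\phi_r(a)-\phi_r'(a)(x-a)$, with right derivatives, has the
conditional mean as an optimal estimator. So \eqref{eq:BR} reads
\begin{equation}\label{eq:breg}
  I(X;Y_r)=\int_0^rE\big[\phi_\rho(X)-\phi_\rho(E[X\,|\,Y_\rho])\big]d\rho .
\end{equation}
We put $\Phi_r=\int_0^r\phi_\rho\,d\rho$.

\begin{theo}[Conditional mean identities]\label{th:bregman}
A family $(W_r)$ satisfies \eqref{eq:breg} if and only if the following hold
for every $r\le R$.
\begin{itemize}
\item[(i)] There are $\kappa_r\ge0$ and a positive measure $\nu_r$ on
  $\R\setminus J$, with $\int(1+|c|)^{-1}\nu_r(dc)<\infty$, such that
  \begin{equation}\label{eq:rep}
    \Phi_r''(m)=\kappa_r+\int\frac{\nu_r(dc)}{|m-c|},\qquad m\in J .
  \end{equation}
\item[(ii)] $W_r$ is equivalent to observing $\sqrt{\kappa_r}X+N$ together
  with a conditionally independent Poisson process on $\R\setminus J$ of
  intensity $|X-c|\,\nu_r(dc)$.
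\end{itemize}
\end{theo}

\begin{rem}
By \cite[Theorem 3.2]{Br}, condition (i) says that either $\Phi_r$ is affine
or $1/\Phi_r''$ is a positive operator concave function. For $J=\R$, only the
Gaussian channel and the squared error remain. For other intervals $\nu_r$
need not increase with $r$. For example, on $J=(0,\infty)$ the choice
$\kappa_r=0$, $\nu_r=\delta_{-1/r}$ gives $\phi_r''(m)=(1+rm)^{-2}$. This is
the dark current identity of \cite{GSV08}. Its loss is a gamma deviance
(Itakura--Saito loss), and the theorem shows that, up to equivalence, only the
Poisson channel with mean $X+1/r$ goes with it.
\end{rem}

We shall use Loewner's theorem \cite{Don}. A $C^1$ function $F$ on an open
interval $J$ is operator monotone if and only if the kernel
$(F(m)-F(m'))/(m-m')$ is positive semidefinite. Operator monotonicity is
preserved by pointwise limits, and is equivalent to a representation
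\[
  F(m)=b+\kappa m+\int_{\R\setminus J}\Big(\frac1{c-m}-\frac{c}{1+c^2}\Big)\varrho(dc),
\]
with $\kappa\ge0$, $\varrho\ge0$ and $\int(1+c^2)^{-1}d\varrho<\infty$. If
$F(x_1)=0$, it follows that $F(m)/(m-x_1)$ has the form \eqref{eq:rep}, with
$\nu(dc)=\varrho(dc)/|c-x_1|$.

\begin{proof}[Proof of Theorem \ref{th:bregman}]
\emph{The symbol.} The envelope of a convex function $\phi$ is
$U^\phi(u)=\sum_ju_j\phi(x_j)-|u|\,\phi(u\cdot x/|u|)$. By convexity, its
Lipschitz constant is bounded by a constant times the sum of $|\phi|$ at four
points of $J$. So (b) holds in Theorem \ref{th:transform}. Let $K_s(m)$ be the
symbol of the envelope of $(\cdot-m)_+$. It is continuous in $m$ and vanishes
outside $[\min x_j,\max x_j]$. By linearity,
\[
  \psi[U^\phi](s)=\int K_s(m)\,\phi''(dm).
\]
To compute $K_s$, take $\phi(m)=|m-c|\log|m-c|$ with $c$ outside this
interval, and put $z_j=|x_j-c|$. Then
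$U^\phi(u)=\sum_jz_ju_j\partial_jH(u)-H(uz)$. The operator $u_j\partial_j$
commutes with $\Delta$ and multiplies $\Mel\Delta H$ by $s_j$; the integration
by parts is justified since $|u_j\partial_j\Delta H|\le2|\Delta H|$ by
\eqref{eq:DH}. Hence
\begin{equation}\label{eq:stieltjes}
  \int\frac{K_s(m)}{|m-c|}\,dm=\sum_js_j|x_j-c|-\prod_j|x_j-c|^{s_j}.
\end{equation}
Analytic continuation from $c<\min x_j$ and Stieltjes inversion give
\begin{equation}\label{eq:K}
  K_s(m)=\frac1\pi\sin\Big(\pi\sum_{x_j<m}s_j\Big)\prod_j|m-x_j|^{s_j}.
\end{equation}
For real $s$ this is the known kernel of the weighted geometric mean
\cite{QZL}. Letting $c\to-\infty$ in \eqref{eq:stieltjes} also gives
\begin{equation}\label{eq:gauss}
  \int K_s(m)\,dm=\frac12\Big(\sum_js_jx_j^2-\Big(\sum_js_jx_j\Big)^2\Big).
\end{equation}
By Theorem \ref{th:transform}, \eqref{eq:breg} is equivalent to
\begin{equation}\label{eq:HK}
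  \Hel_r(s)=\exp\Big(-\int K_s(m)\,\Phi_r''(dm)\Big)
\end{equation}
for all $r$ and all finite sets of inputs.

\emph{The channel.} For the Gaussian channel in (ii), $-\log\Hel$ is
$\kappa_r$ times the right side of \eqref{eq:gauss}. For the Poisson process
it is the integral of the right side of \eqref{eq:stieltjes} against $\nu_r$,
see \cite{LC}. So, given (i), condition (ii) is equivalent to \eqref{eq:HK}.
It remains to deduce (i) from \eqref{eq:HK}.

\emph{The loss.} Fix $r$ and let $\omega$ be the measure $\Phi_r''$. Since
$|\Hel_r|\le1$,
\begin{equation}\label{eq:pos}
  \re\int K_s\,d\omega\ge0
\end{equation}
for all $x_1,\dots,x_k\in J$ and $s\in\mathcal S$. The kernel \eqref{eq:K}
depends only on the differences $m-x_j$. Thus \eqref{eq:pos} passes to the
mollifications $\omega_n$ of $\omega$, for large $n$, on any open interval
$J'$ with compact closure in $J$.

Fix $x_1\in J'$. Given $t\in\R^k$ with $\sum_jt_j=0$, put
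\[
  \tau(m)=\sum_{x_j<m}t_j,\qquad
  L(m)=\sum_jt_j\log|m-x_j|=\mathrm{p.v.}\!\int\frac{\tau(m')}{m-m'}\,dm' .
\]
Every step function $\tau$ with compact support in $J'$ arises in this way.
Let $s$ tend to $(1,0,\dots,0)+i\epsilon t$. Then $\re K_s$ converges
boundedly and almost everywhere to
\[
  \frac1\pi(m-x_1)\sinh(\pi\epsilon\tau(m))\sin(\epsilon L(m)).
\]
Divide \eqref{eq:pos} by $\epsilon^2$ and let $\epsilon\to0$. With
$F_n(m)=(m-x_1)\omega_n(m)$, the antisymmetry of the Hilbert transform gives
\[
  0\le\int F_n\tau L\,dm
  =\frac12\iint\frac{F_n(m)-F_n(m')}{m-m'}\,\tau(m)\tau(m')\,dm\,dm' .
\]
By Loewner's theorem, $F_n$ is operator monotone on $J'$. So $\omega_n$ has
the form \eqref{eq:rep} on $J'$, and in particular it is convex. The
distributional limit $\omega$ is therefore a convex function, and
$\omega_n\to\omega$ pointwise. Thus $(m-x_1)\omega(m)$ is operator monotone on
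every $J'\ni x_1$, hence on $J$. This gives \eqref{eq:rep}.
\end{proof}

\section{Additive noise and the quadratic gamma channel}
\label{sec:noise}

We now allow arbitrary losses in \eqref{eq:BR}. By Theorem
\ref{th:transform}, a single zero of $\Hel_r$ excludes all of them for an
overlapping family. The next lemma produces zeros.

\begin{lem}\label{lem:zero}
Let $W$ have positive densities and fix an input $x_1$. Let $V$ be the
closure, for convergence in $P_{x_1}$-probability, of the real span of the
constants and the log-likelihood ratios. Suppose that $g_1,g_2\in V$ satisfy
\begin{equation}\label{eq:cos}
  \int\cos(g_1\cos\vartheta+g_2\sin\vartheta)\,dP_{x_1}<0\quad
  \text{for all }\vartheta .
\end{equation}
Then the Hellinger transform of some finite set of inputs has a zero in
$\mathcal S$.
\end{lem}

\begin{proof}
The inequality is uniform in $\vartheta$. So we may assume that
$g_l=c_l+\sum_jt_{lj}\log p_j$, with $\sum_jt_{lj}=0$, for finitely many
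inputs. We may also replace $p_1$ by $\prod_jp_j^{\sigma_j}$, with
$\sigma\in\mathcal S$ real and close to $(1,0,\dots,0)$, by dominated
convergence. For $v\in\R^2$ let
\[
  \chi(v)=\int e^{i(v_1g_1+v_2g_2)}\prod_jp_j^{\sigma_j}
  =e^{iv\cdot c}\,\Hel(\sigma+iv_1t_1+iv_2t_2).
\]
If $\chi$ had no zero, it would have a continuous argument vanishing at $0$.
This argument is odd, because $\chi(-v)=\overline{\chi(v)}$. So it vanishes
somewhere on the unit circle. There $\chi>0$, contrary to \eqref{eq:cos}.
\end{proof}

\begin{prop}\label{prop:AS}
Let $\alpha\ge1/2$, $\lambda>0$ and $R>0$. The quadratic gamma channel
\eqref{eq:AS}, with inputs in any open subinterval of $(0,\infty)$, satisfies
\eqref{eq:BR} for no loss.
\end{prop}

\begin{proof}
Fix $r>0$. The density of $Y_r$ given $X=x$, relative to the
$\gamma(\alpha,\lambda)$ law, is $e^{-\lambda rx}B(\lambda^2rxy)$, where
\[
  B(z)=\sum_{n\ge0}\frac{z^n}{n!\,(\alpha)_n}=\prod_{n\ge1}(1+z/b_n)
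\]
and the $2\sqrt{b_n}$ are the positive zeros of the Bessel function
$J_{\alpha-1}$. By the product formula, every Taylor coefficient of $\log B$
of positive order is nonzero.

Let a compactly supported signed measure $\eta$ on $(0,\infty)$ annihilate the
constants and the log-likelihood ratios. The function
$x\mapsto\int\log B(xy)\,\eta(dy)$ is analytic near $[0,\infty)$ and constant
on an interval, hence constant. Expanding at $0$ shows that all moments of
$\eta$ vanish, so $\eta=0$. By the Hahn--Banach theorem, $V$ contains every
continuous function. Take $g_1+ig_2=3e^{2\pi iF}$, where $F$ is the
distribution function of $P_{x_1}$. The integral in \eqref{eq:cos} equals
$J_0(3)<0$. Lemma \ref{lem:zero} and Theorem \ref{th:transform} conclude.
\end{proof}

Thus the dependence on the output in the identity of \cite{AS} cannot be
removed by any change of loss.

\begin{theo}[Additive noise]\label{th:additive}
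Let $Z$ be independent of the input and have a positive, locally absolutely
continuous density $f$ on $\R$ with $f'\in L^1$. Assume that
\begin{equation}\label{eq:growth}
  |\log f(y)|\le C_\epsilon e^{\epsilon|y|}\quad\text{for every }\epsilon>0 .
\end{equation}
Then, for any $R>0$, the family $Y_r=\sqrt rX+Z$ with inputs in $\R$ satisfies
\eqref{eq:BR} for some loss if and only if $Z$ is Gaussian.
\end{theo}

The hypotheses cover Laplace, logistic, Student and generalized Gaussian
noise, as well as finite mixtures of Gaussians.

\begin{proof}
Gaussian noise satisfies \eqref{eq:gsv} after scaling. Conversely, assume
\eqref{eq:BR}. By Theorem \ref{th:transform}, the Hellinger transforms of the
location family $f(\cdot-x)$, $x\in\R$, have no zeros. Put $h=\log f$. Let
$V_0$ be the closed complex span, for locally uniform convergence, of the
constants and the functions $h(\cdot-x)-h$. It is invariant under translation
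and conjugation, and its real elements lie in the space $V$ of Lemma
\ref{lem:zero}, with $x_1=0$.

\emph{Step 1: $e^{iby}\notin V_0$ for real $b\ne0$.} Let $a$ be the density of
$bZ$ modulo $2\pi$. It is positive and belongs to $W^{1,1}$ of the circle. As
$M\to\infty$, uniformly in $\vartheta$,
\[
  \int_0^{2\pi}a(\varphi)\cos(M\cos(\varphi-\vartheta))\,d\varphi
  =\sqrt{\frac{2\pi}{M}}\Big[\big(a(\vartheta)+a(\vartheta+\pi)\big)
  \cos\Big(M-\frac\pi4\Big)+o(1)\Big].
\]
For smooth $a$ this is the stationary phase formula. It extends by density,
since van der Corput's lemma bounds the integral by
$CM^{-1/2}\|a\|_{W^{1,1}}$. If $e^{iby}\in V_0$, then $g_1+ig_2=Me^{iby}$
satisfies \eqref{eq:cos} for $M=2\pi n+5\pi/4$ and large $n$. This contradicts
Lemma \ref{lem:zero}.

\emph{Step 2: $e^{\zeta y}\notin V_0$ for $\re\zeta\ne0$.} By Step 1, $V_0$ is
a proper subspace of $C(\R)$. So there is a compactly supported measure
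$\eta\ne0$ with $\eta*g=0$ for all $g\in V_0$. Dividing out the zero of its
Laplace transform at $\zeta$, write $\eta=(\frac{d}{dy}-\zeta)^n\eta_1$, where
$n\ge0$ and $\eta_1$ is a compactly supported measure with
$\eta_1*e^{\zeta\cdot}\ne0$. If $g$ is one of the generators of $V_0$, then
$\eta_1*g$ is a polynomial times $e^{\zeta y}$. It grows subexponentially by
\eqref{eq:growth}, so it is zero. Hence convolution with $\eta_1$ annihilates
$V_0$, which proves the claim.

\emph{Step 3: $h$ is a polynomial.} By Schwartz's theorem \cite{Sc}, a closed
translation invariant subspace of $C(\R)$ is the closed span of the functions
$y^ne^{\zeta y}$ which it contains. With $y^ne^{\zeta y}$ it also contains
$y^le^{\zeta y}$ for $l\le n$. By Steps 1 and 2 only $\zeta=0$ occurs in
$V_0$, and the degrees are bounded because $V_0\ne C(\R)$. So some
distributional derivative of $h$ is translation invariant, and $h$ is a
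polynomial. Its degree $n$ is even and its leading coefficient is negative.

\emph{Step 4: $n=2$.} Suppose $n\ge4$. With $M_l=\sum_js_jx_j^l$,
\[
  \sum_js_jh(y-x_j)=\sum_{l=0}^n\frac{(-1)^l}{l!}M_l\,h^{(l)}(y).
\]
Let $\mathcal C$ be the interior of the convex hull of the curve
$(x,x^2,\dots,x^{n-1})$. A point of $\mathcal C$ is a convex combination, with
positive weights, of at least $n$ points of the curve. Solving a Vandermonde
system for the imaginary parts, we see that $(M_1,\dots,M_{n-1})$ takes every
value in $\mathcal C+i\R^{n-1}$ with $s\in\mathcal S$. As $n-1$ is odd, the
curve tends to infinity in both directions of the last axis. So $\mathcal C$
is invariant under translations along this axis. Since $h^{(n-1)}$ has degree
one and $h^{(n)}$ is constant, we obtain a real polynomial $P$, with the same
leading term as $h$, such that
\[
  z\mapsto\int e^{P(y)+zy}\,dy
\]
has no zero in $\mathbb C$. This entire function has order at most
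$n/(n-1)<2$. By Hadamard's theorem its logarithm is affine. But this logarithm
is strictly convex on $\R$, a contradiction.
\end{proof}

\subsection{An identity for log-gamma noise}

Condition \eqref{eq:growth} cannot be replaced by the same bound for one fixed
$\epsilon>0$. The counterexample is the log-gamma law, which besides the
Gaussian is the only one whose translates form a one-parameter exponential
family \cite{Fe}. Unlike in the gamma L\'evy channel of \cite{JVW}, the shape
parameter is fixed here and $r$ scales the signal.

\begin{prop}\label{prop:loggamma}
Let $Z=\kappa\log G$, with $G\sim\gamma(\alpha,1)$, $\alpha>0$ and
$\kappa\ne0$. For every $R$, the family $Y_r=\sqrt rX+Z$ satisfies
\eqref{eq:BR}. For $r>0$ the envelope is $U_r=\partial_r\mathcal U_r$, where
$\theta_r(x)=e^{-\sqrt rx/\kappa}$ and, for $|u|=1$,
\[
  \mathcal U_r(u)=\alpha\int_0^\infty\Ent_u(e^{-z\theta_r})\frac{dz}{z},\qquad
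  \Ent_u(v)=\sum_ju_jv_j\log\frac{v_j}{u\cdot v}.
\]
\end{prop}

\begin{proof}
Observing $Y_r$ amounts to observing $G/\theta_r(X)$, whose conditional
densities we denote by $p$. Write $\theta_j=\theta_r(x_j)$. By Lemma
\ref{lem:gamma}, $\frac{d}{dr}I=\int_0^\infty y\,C(up(y))\,dy$, where
\[
  C(v)=\sum_jv_j\dot\theta_j
  -\frac1{|v|}\Big(\sum_jv_j\frac{\dot\theta_j}{\theta_j}\Big)\Big(\sum_jv_j\theta_j\Big).
\]
Since $C$ is homogeneous and $y^\alpha=\alpha\int_0^y(y-z)^{\alpha-1}dz$, we
can move the weight $y$ into the envelope:
\[
  \frac{d}{dr}I=T_rU_r(u),\qquad U_r(u)=\alpha\int_0^\infty C(ue^{-z\theta})\,dz .
\]
For $|u|=1$ let $A(z)=\sum_ju_je^{-z\theta_j}$ and
$B(z)=\sum_ju_j(\dot\theta_j/\theta_j)e^{-z\theta_j}$. Then
$\partial_rA=zB'$ and
$\mathcal U_r=-\alpha-\alpha\int_0^\infty z^{-1}A\log A\,dz$. Integrating by
parts,
\[
  \partial_r\mathcal U_r=-\alpha\int_0^\infty B'(1+\log A)\,dz
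  =\alpha\int_0^\infty\Big(-B'+\frac{BA'}{A}\Big)dz=U_r .
\]
As $I(X;Y_r)\to0$ for $r\to0$, and $U_r$ vanishes at the vertices, it only
remains to show that $U_r$ is concave.

The second derivative of $\Ent_u(v)$ along the simplex, in the direction
$\eta$, is $-(\eta\cdot v)^2/(u\cdot v)$. Hence $\mathcal U_r$ is concave. By
the Cauchy--Schwarz inequality, $E\Ent_u(v)-\Ent_u(Ev)$ is also concave in
$u$, for any bounded positive random vector $v$. Let $0<\rho<r$ and
$c=\sqrt{\rho/r}$, so that $\theta_\rho=\theta_r^c$. As in \cite{SS}, write
$e^{-z\theta_\rho}=Ev$ with $v=\exp(-z^{1/c}S\theta_r)$, where $S$ is a
standard positive $c$-stable variable. Integrating against $\alpha\,dz/z$
shows that $c\,\mathcal U_r-\mathcal U_\rho$ is concave. Therefore
$\mathcal U_r-\mathcal U_\rho$ is concave. Divide by $r-\rho$ and let
$\rho\to r$.
\end{proof}

\subsection{An identity which holds up to the first zero}

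Zeros can be the exact obstruction to \eqref{eq:BR}. Let $W$ be any channel.
For $0\le r<1$, let $W_r$ reveal the input with probability $r$ and,
independently, reveal an output of $W$ with probability $r$.

\begin{prop}\label{prop:threshold}
For every $W$, this family satisfies \eqref{eq:BR} on $[0,1/2]$ for some loss.
If $W$ is the channel $X+N$ on $\{-1,0,1\}$, it satisfies \eqref{eq:BR} on no
larger interval. In this case, for $0<r<1/2$, $W_r$ is not infinitely
divisible: it is not even equivalent to two independent uses of a channel.
\end{prop}

\begin{proof}
Let $T$ be the operator of $W$. On functions which vanish at the vertices,
$T_r=(1-r)(1-r+rT)$. For $r<1/2$ put $\beta=r/(1-r)<1$, $I_n=T^n(H-TH)$ and
\[
  U_r=\frac1{1-r}\Big(H+\sum_{n\ge0}(-\beta)^nI_n\Big).
\]
The same alternating series makes laws with an atom of mass greater than $1/2$
quasi-infinitely divisible \cite{LPS}. We have
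\[
  T_rU_r=(1-r+rT)H+(1-r)(H-TH)=-\partial_rT_rH .
\]
The bracket in $U_r$ is the limit of $T^lH+\sum_{n<l}(1+(-\beta)^n)I_n$, which
is concave and nonnegative. This proves \eqref{eq:op} on $[0,1/2]$.

In the example, take $s=(\zeta,1-2\zeta,\zeta)$ with $0<\re\zeta<1/2$. By
\eqref{eq:gauss}, for all $r<1$,
\[
  \Hel_r(s)=(1-r)^2(1+\beta e^{-\zeta}),\qquad\beta=r/(1-r).
\]
For $r$ slightly above $1/2$ this vanishes at $\zeta=\log\beta+i\pi$, and
Theorem \ref{th:transform} applies. If $W_r$ were equivalent to two uses of a
channel, then $(1+\beta e^{-\zeta})^{1/2}$ would be a positive definite
function of $\operatorname{Im}\zeta$. For $0<\beta<1$ it is not, because its
coefficient of $e^{-2\zeta}$ is $-\beta^2/8$.
\end{proof}

\begin{rem}
We do not know all the additive noises which satisfy \eqref{eq:BR} when
\eqref{eq:growth} fails. The zero criterion alone cannot exclude all the other
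candidates. For $f(y)\propto e^{-\cosh y}$, the Hellinger transform is a
multiple of the Bessel function $K_0$ evaluated in the right half-plane, where
$K_0$ has no zeros. Does this noise have an identity?
\end{rem}

\end{document}
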